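\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\im}{Im}

\title{Non-Gaussian or Nonlinear Dynamical Systems\\ are Learnable from Few Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long an $N$-dimensional stochastic system must be observed to recover every entry of a dense dynamic matrix. Vu, Lokhov and Vuffray showed that $T=\mathcal{O}(\log N)$ steps suffice for symmetric linear systems with Gaussian noise, and left the non-symmetric case open. We show that \emph{symmetry is not needed once the noise is non-Gaussian or the dynamics is nonlinear}. For a noise law of finite variance, contractive linear systems are learnable from $\mathcal{O}(\log N)$ observations if and only if the law is not Gaussian. For unknown non-Gaussian noise with sub-Gaussian tails, every stable matrix is recovered to element-wise error $\epsilon$ from $\mathcal{O}(\epsilon^{-2}\log N)$ observations, which is optimal. For Gaussian noise, any nonlinear Lipschitz activation gives logarithmic sample complexity for all couplings between nodes of bounded average amplitude, without stability and with any number of hidden nodes.
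\end{abstract}

\section{Introduction}

Inferring the couplings of a large network from one short recording is a basic task in system identification, time-series analysis and neuroscience. A standard model for the state $x_t\in\R^N$ is
\begin{align}
x_t=A\phi(x_{t-1})+\xi_t,\qquad x_0=0. \label{eq:model}
\end{align}
Here $A\in\R^{N\times N}$ is the dynamic matrix, and the activation $\phi$ acts on each coordinate. The noise variables $\xi_{t,l}$ are centered and independent across times and nodes, with a law $\mu_l$ depending only on the node. Linear systems correspond to $\phi(x)=x$. From a trajectory of length $T$, we want to estimate $A$ in the norm $\|A\|_{\max}=\max_{i,j}|A_{ij}|$, which is the norm relevant to structure discovery.

Least squares requires $T\ge N$, and guarantees for shorter trajectories have traditionally relied on sparsity. Recently, Vu, Lokhov and Vuffray \cite{VLV} found that a stable \emph{symmetric} matrix, however dense, can be learned from $\mathcal{O}(\log N)$ steps of a linear system with Gaussian noise. Their estimator uses an identity between lagged covariances that fails for general matrices. They asked whether efficient scaling can be retained for non-symmetric couplings. This case matters whenever influence has a direction, as it does in neural, genetic and economic networks.

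The obstacle is confounding. For a pair of nodes $(i,j)$, the dynamics reads
\begin{align}
x_{t,j}=m+\xi_{t,j},\qquad x_{t+1,i}=A_{ij}\phi(x_{t,j})+w, \label{eq:pair}
\end{align}
where $m$ and $w$ collect the remaining terms. They are dependent, and when $A$ is dense and $T\ll N$ they cannot be regressed out. What remains available is that $\xi_{t,j}$ is independent of $(m,w)$.

In this paper, we turn this independence into estimators that need neither sparsity nor symmetry. For linear systems with non-Gaussian noise of sub-Gaussian tails, we learn every stable matrix from $\mathcal{O}(\epsilon^{-2}\log N)$ observations, without knowing the noise laws (Theorem~\ref{thm:linear}). For contractions, we also give an algorithm whose cost is polynomial in all parameters under a kurtosis condition (Theorem~\ref{thm:poly}), and one that tolerates arbitrarily many hidden nodes (Corollary~\ref{cor:partial}). For nonlinear systems whose noise has a Gaussian component, we prove a logarithmic bound with no assumption of stability or stationarity (Theorem~\ref{thm:nonlinear}). By contrast, linear Gaussian systems need at least of order $\sqrt N$ observations (Theorem~\ref{thm:dichotomy}). Thus the answer to the question of \cite{VLV} is negative in their model, but becomes positive after any change of the noise law to a non-Gaussian one of finite variance.

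\section{Related Work}

Finite-sample analyses of unstructured systems, both linear \cite{simchowitz,sarkar} and nonlinear \cite{foster}, control the spectral or Frobenius error and need $T$ at least of order $N$. Logarithmic dependence on $N$ is known under sparsity or $\ell_1$-type conditions \cite{bento,basu,han}, and under symmetry \cite{VLV}. We know of no earlier logarithmic bound for general dense systems.

The idea that non-Gaussianity defeats confounding is classical. It appears in errors-in-variables regression \cite{reiersol}, where the factorization of characteristic functions is the standard tool \cite{KLR}, and it underlies linear non-Gaussian causal discovery \cite{shimizu,shuai}. The high-dimensional guarantees of \cite{wangdrton} control the in-degree of the graph. Closest to our setting, Geiger et al.\ \cite{geiger} prove that the observed block of a non-Gaussian vector autoregression is identifiable, under rank conditions and with no more hidden than observed nodes. They give no sample bound. A related contrast between Gaussian and non-Gaussian noise arises in treatment effect estimation \cite{mackey,jin}, where approximate nuisance estimates are assumed to be available. Our cumulant objective is a relative of minimum entropy deconvolution \cite{donoho}.

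Nonlinearity is also known to help identification, in additive noise models \cite{hoyer} and under discrete confounding \cite{burauel}. Our contribution in both directions is quantitative: the bounds are uniform over the network and require no genericity. Our Gaussian lower bound adapts the second-moment argument behind the $\sqrt N$ barrier in dense regression \cite{verzelen,kong}. We include it to complete the dichotomy and do not claim that it is sharp.

\section{Methods and Results}

Throughout, $N\ge2$, $0<\epsilon,\delta\le\frac12$, $0<\rho<1$ and $K,R\ge1$. The imaginary unit is $\ii$.

\subsection{Learning fully observed linear dynamical systems}

Let $\phi(x)=x$. We call $A$ \emph{$(K,\rho)$-stable} if $\|A^k\|_2\le K\rho^k$ for all $k\ge0$. Every matrix of spectral radius below one has this property for some $(K,\rho)$, and symmetric matrices have it with $K=1$. Extending the noise to all integer times, we write $\bar x_t=\sum_{k\ge0}A^k\xi_{t-k}$ for the stationary process.

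Suppose that the noise is sub-Gaussian, normalized so that
\begin{align}
M_l(u):=\E e^{u\xi_{t,l}}\le e^{u^2/2}\qquad\text{for all real }u\text{ and all }l. \label{eq:subg}
\end{align}
Then $M_l$ is entire. If it has no zeros, $\log M_l$ is an entire function with real part at most $|u|^2/2$, hence a polynomial of degree at most two. So \emph{$M_l$ has a complex zero unless $\mu_l$ is Gaussian or degenerate}.

A zero of $M_j$ cancels the confounder in \eqref{eq:pair}. For example, uniform $\pm1$ noise satisfies $\E\sin(\frac\pi2(m+\xi))=0$ for every fixed $m$, and therefore
\[
\E\big[\bar x_{1,i}\sin(\tfrac\pi2\bar x_{0,j})\big]=A_{ij}\,\E\big[\bar x_{0,j}\sin(\tfrac\pi2\bar x_{0,j})\big].
\]
In general, the zero is unknown and may be multiple, and the factor multiplying $A_{ij}$ may vanish. We address these problems by reweighting with a few past coordinates. For a \emph{site} $\alpha=(k,l)$ of lag $k\ge1$, write $\bar x_\alpha=\bar x_{-k,l}$. For a finitely supported real vector $\beta$, let
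\[
\Phi_\beta(u)=\E\Big[e^{u\bar x_{0,j}+\ii\sum_\alpha\beta_\alpha\bar x_\alpha}\Big],\qquad
\Theta_\beta(u)=\E\Big[\bar x_{1,i}\,e^{u\bar x_{0,j}+\ii\sum_\alpha\beta_\alpha\bar x_\alpha}\Big].
\]
Since $\xi_{0,j}$ is independent of $m$, $w$ and the past jointly, Eq.~\eqref{eq:pair} gives
\begin{align}
\Phi_\beta=M_j\Psi_\beta,\qquad \Theta_\beta=A_{ij}\Phi_\beta'+M_j\Xi_\beta, \label{eq:factor}
\end{align}
where $\Psi_\beta(u)=\E[e^{um+\ii\sum\beta_\alpha\bar x_\alpha}]$ and $\Xi_\beta(u)=\E[we^{um+\ii\sum\beta_\alpha\bar x_\alpha}]$ are entire. Suppose that a disc $D$ contains $n\ge1$ zeros of $M_j$, counted with multiplicity, and no zero of $\Psi_\beta$, and that $\Phi_\beta\ne0$ on $\partial D$. Then $\Theta_\beta/\Phi_\beta=A_{ij}\Phi_\beta'/\Phi_\beta+\Xi_\beta/\Psi_\beta$, so the argument principle yields
\begin{align}
A_{ij}=\frac1{2\pi\ii n}\oint_{\partial D}\frac{\Theta_\beta(u)}{\Phi_\beta(u)}\,du. \label{eq:contour}
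\end{align}

The zeros of $M_j$ can be recognized as the zeros of $\Phi_\beta$ that no choice of $\beta$ removes. Our estimator uses a family $\mathcal B$ of sparse vectors, a finite family $\mathcal D$ of discs, and thresholds $\tau_1>\tau_2>0$, all specified in Section~\ref{sec:analysis}.
\begin{enumerate}
\item For $\beta\in\mathcal B$, compute estimates $\hat\Phi_\beta,\hat\Theta_\beta$ as medians of block averages.
\item Keep the discs $D\in\mathcal D$ such that $\min_{\partial D}|\hat\Phi_\beta|\ge2\tau_1$ for some $\beta$.
\item For each kept disc, among the $\beta$ with $\min_{\partial D}|\hat\Phi_\beta|\ge2\tau_2$, choose one for which $\hat\Phi_\beta$ has the fewest zeros in $D$. Call this number $n(D)$.
\item Take any kept disc with $n(D)\ge1$ and return the plug-in version of \eqref{eq:contour}. If there is none, return zero.
\end{enumerate}

\begin{theorem}\label{thm:linear}
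\textbf{(Optimal Rate for All Stable Systems):} Let $\phi(x)=x$, let $A$ be $(K,\rho)$-stable, and assume \eqref{eq:subg}. There is $C=C(K,\rho,R)$ such that if
\[
T\ge C\epsilon^{-2}\log(N/\delta),
\]
then, with probability at least $1-\delta$, $|\hat A_{ij}-A_{ij}|\le\epsilon$ for every $i$ and every $j$ for which $M_j$ has a zero of modulus at most $R$. The estimator does not use the noise laws.

Conversely, there is a noise law satisfying these conditions with $R=3$ for which, when $\epsilon\le\rho/3$ and $N$ is large, every estimator with this guarantee at $\delta=\frac13$ needs $T\ge c\,\epsilon^{-2}\log N$.
\end{theorem}

Thus a column of $A$ is learnable as soon as its own node has non-Gaussian noise, even if all other nodes have Gaussian noise. The dependence on $N$, $\epsilon$ and $\delta$ equals that obtained in \cite{VLV} under symmetry.

The constant given by our proof is not polynomial in $1/(1-\rho)$, and the search over $\mathcal B$ involves $N^{C}$ candidates. For contractions, a second method avoids both costs. For a row $i$ and $\beta=(\beta_0,\dots,\beta_{\ell-1})\in\R^{N\ell}$, consider the residual
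\[
\res(\beta)=\bar x_{1,i}-\sum_{k<\ell}\beta_k^\top\bar x_{-k}.
\]
A sparse $\beta$ cannot remove the contribution of a dense row, but it can make that contribution nearly Gaussian. We therefore minimize the absolute fourth cumulant of $\res(\beta)$ over an $\ell_1$ ball. Under the following condition this is a convex problem.

\begin{theorem}\label{thm:poly}
\textbf{(Polynomial Dependence on All Parameters):} Let $\phi(x)=x$, $\|A\|_2\le\rho$ and $\E\xi_{t,l}^8\le1$. Suppose that the fourth cumulants of the $\mu_l$ have a common known sign and modulus at least $\kappa>0$. There is a fixed polynomial $P$ in $1/\epsilon$, $1/\kappa$ and $1/(1-\rho)$ such that $T=P\log(N/\delta)$ observations and $N^2P\log(N/\delta)$ arithmetic operations suffice to obtain $\|\hat A-A\|_{\max}\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\subsection{Learning partially observed linear dynamical systems}

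Suppose that only $n_o$ nodes are observed, and let $B$ be the corresponding block of $A$. For $\beta=0$, formula \eqref{eq:contour} involves only nodes $i$ and $j$. If $A$ is a contraction and the noise laws coincide, the zeros of $\Phi_0$ nearest the origin must come from $M_j$, so no reweighting is needed.

\begin{corollary}\label{cor:partial}
\textbf{(Arbitrarily Many Hidden Nodes):} Let $\phi(x)=x$ and $\|A\|_2\le\rho$. Suppose that all nodes share an unknown noise law satisfying \eqref{eq:subg}, whose moment generating function has a zero of modulus at most $R$. If $T\ge C(\rho,R)\,\epsilon^{-2}\log(n_o/\delta)$, then an estimator using only the observed nodes satisfies $\|\hat B-B\|_{\max}\le\epsilon$ with probability at least $1-\delta$.
\end{corollary}

\subsection{Learning nonlinear dynamical systems}

We now consider the more general network
\begin{align}
x_{t,i}=\sum_{j=1}^Nf_{ij}(x_{t-1,j})+d_{t,i}+\zeta_{t,i}. \label{eq:nonlinear}
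\end{align}
The couplings $f_{ij}$ are $K$-Lipschitz with $f_{ij}(0)=0$, and the $\zeta_{t,i}$ are independent standard Gaussian variables. The initial state $x_0$ and the unobserved disturbance $d$ are jointly independent of $\zeta$ and otherwise arbitrary. Up to rescaling, this covers any noise with an independent Gaussian component of known variance. We call node $j$ \emph{$R$-bounded} if $\frac1T\sum_{t=1}^T|x_{t,j}|\le R$, which can be checked on the data.

For a pair $(i,j)$, set $T'=\lfloor T/2\rfloor$, $X_t=x_{2t-1,j}$ and $Y_t=x_{2t,i}$. For a candidate coupling $f$, define
\[
\hat\chi_f(\omega,v)=\frac1{T'}\sum_{t=1}^{T'}\exp\Big(-\tfrac12X_t^2+\ii\omega X_t+\ii v\big(Y_t-f(X_t)\big)\Big).
\]
When $f=f_{ij}$, the residual $Y_t-f(X_t)$ does not involve the fresh Gaussian noise in $X_t$, and this forces Gaussian decay in $\omega$. Given a tolerance $\eta$, our estimator is any candidate $f$ such that
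\begin{align}
|\hat\chi_f(\omega,v)|\le e^{-\omega^2/4}+2\eta\qquad\text{for all }|\omega|\le1/\eta\text{ and all }v\in\{1,\tfrac12,\tfrac14,\dots\}\cap[\eta,1]. \label{eq:test}
\end{align}

\begin{theorem}\label{thm:nonlinear}
\textbf{(Nonlinear Systems without Stability):} Observe $n_o$ nodes of \eqref{eq:nonlinear} for $T\ge\mathcal T(\epsilon)\log(n_o/\delta)$ steps. In each case below, for a suitable $\eta$, the conclusion holds with probability at least $1-\delta$ for all pairs of observed $R$-bounded nodes. The constant $C$ depends only on $K$, $R$ and $\phi$.
\begin{itemize}
\item[(a)] Let $f_{ij}=A_{ij}\phi$ with $|A_{ij}|\le K$, where $\phi$ is known, $1$-Lipschitz and not linear, and $\phi(0)=0$. With candidates $\{a\phi:|a|\le K\}$, we have $|\hat A_{ij}-A_{ij}|\le\epsilon$ for $\mathcal T(\epsilon)=\exp(C\log^3(1/\epsilon))$.
\item[(b)] In (a), one can take $\mathcal T(\epsilon)=\epsilon^{-C}$ for $\phi=\tanh$, and $\mathcal T(\epsilon)=C\epsilon^{-2}\log^3(1/\epsilon)$ for $\phi(x)=\max(x,0)$.
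\item[(c)] Let the $f_{ij}$ be unknown, and take as candidates all $K$-Lipschitz functions vanishing at zero. Then $\hat f_{ij}-f_{ij}$ is within $\epsilon$ of an affine function on $[-R,R]$, for $\mathcal T(\epsilon)=\exp(C\epsilon^{-2}\log^3(1/\epsilon))$.
\end{itemize}
\end{theorem}

No bound on $\|A\|_2$ is assumed, so the network may be chaotic or multistable. The number of hidden nodes does not enter.

\subsection{The linear Gaussian exception}

Fix $\rho$, an activation $\phi$, and a centered law $\mu$ of finite positive variance, and take $\mu_l=\mu$ in \eqref{eq:model}. Let $T^*(N,\epsilon)$ be the least $T$ for which some estimator achieves $\|\hat A-A\|_{\max}\le\epsilon$ with probability at least $2/3$, for every $A$ with $\|A\|_2\le\rho$.

\begin{theorem}\label{thm:dichotomy}
\textbf{(Dichotomy):}
\begin{itemize}
\item[(a)] If $\phi(x)=x$ and $\mu$ is not Gaussian, then $T^*(N,\epsilon)=\mathcal{O}(\log N)$ for every fixed $\epsilon$.
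\item[(b)] If $\phi$ is odd, $1$-Lipschitz and not linear, and $\mu$ is Gaussian, the same holds.
\item[(c)] If $\phi(x)=x$ and $\mu$ is Gaussian, there is $c>0$ such that $T^*(N,\epsilon)\ge c\sqrt N$ for all $\epsilon\le c$ and all large $N$.
\end{itemize}
\end{theorem}

Oddness in (b) serves only to keep every node centered, so that none is driven into a region where $\phi$ is flat.

\section{Analysis}\label{sec:analysis}

We first prove five lemmas and then the results in the order stated.

\medskip
\noindent\textit{Notation.} The positive constants $C,c$ may change from line to line. They depend only on the fixed parameters of the statement being proved, and never on $N$, $T$, $\delta$ or $A$. They depend on $\epsilon$ only in the proof of Theorem~\ref{thm:dichotomy}(a). We write $E_n(g,r)$ for the uniform distance on $[-r,r]$ from $g$ to the polynomials of degree at most $n$.

\subsection{Auxiliary Lemmas}

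The first lemma is a form of the classical minimum modulus estimate \cite{levin}.

\begin{lemma}[Minimum Modulus]\label{lem:minmod}
Let $f$ be entire, with $|f(0)|\ge e^{-\Lambda}$ and $|f|\le e^\Lambda$ on $|z|\le4r$. Then $f$ has at most $3\Lambda$ zeros in $|z|<2r$. For $0<\theta\le\frac12$, we have $|f(z)|\ge\theta^{15\Lambda}$ at every point of $|z|\le r$ whose distance to these zeros is at least $\theta r$.
\end{lemma}

\begin{proof}
Jensen's formula bounds the number of zeros by $2\Lambda/\log2\le3\Lambda$. Divide $f$ by their Blaschke product for the disc of radius $2r$. The quotient $h$ is zero-free in that disc, with $|h|\le e^\Lambda$ and $|h(0)|\ge e^{-\Lambda}$. Harnack's inequality for $\Lambda-\log|h|$ gives $|h|\ge e^{-5\Lambda}$ on $|z|\le r$. Each Blaschke factor has modulus at least $\theta/3$ at the points considered. Hence $|f(z)|\ge(27e^5)^{-\Lambda}\theta^{3\Lambda}\ge\theta^{15\Lambda}$.
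\end{proof}

The next lemma adapts the median-of-means method \cite{hsu} to a single trajectory. The block length does not grow with $N$ or $1/\delta$, which avoids a second logarithm.

\begin{lemma}[Estimation of Local Averages]\label{lem:local}
Let $\phi(x)=x$ and let $A$ be $(K,\rho)$-stable. Let $y_t=(x_{t-k_a,l_a})_{a\le d}$ with $0\le k_a\le\ell$, and let $\bar y_t$ be its stationary version. Let $2\le q<\infty$, $1/q+1/q'=1/2$ and $\|\xi_{t,l}\|_{L^q}\le L$. Let $f$ take values in a Hilbert space and satisfy
\[
\|f(y)-f(y')\|\le\big(g(y)+g(y')\big)\|y-y'\|_1.
\]
Assume that $g(y+h)\le Lg(y)$ for $\|h\|_1\le1$, and that $\|g(y_t)\|_{L^{q'}},\|g(\bar y_t)\|_{L^{q'}}\le L$ for $t>\ell$. Then, for $0<\eta\le1$, the mean $\bar f=\E f(\bar y_t)$ can be estimated within $\eta$, with probability at least $1-\delta$, from $C(\ell+\eta^{-2})\log(1/\delta)$ observations of the nodes $l_a$. For fixed $q$, the constant is polynomial in $d$, $L$, $K$ and $1/(1-\rho)$.
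\end{lemma}

\begin{proof}
Use $J$ blocks of length $\ell+2n$, starting at $t_b=b(\ell+2n)$ for $0\le b<J$. Let $Z_b$ be the average of $f(y_t)$ over the last $n$ times of block $b$. Define $\tilde y_t$ and $\tilde Z_b$ in the same way from the restarted process $x_t-A^{t-t_b}x_{t_b}$. The restarted blocks are independent copies of block $0$.

The Marcinkiewicz--Zygmund inequality gives $\|\sum a_{t,l}\xi_{t,l}\|_{L^q}\le C\|a\|_2$. By H\"older's inequality, resampling $\xi_s$ changes $f(y_t)$ in $L^2$ by at most
$e_{s,t}=C\sum_a\rho^{t-k_a-s}\mathbf 1_{s\le t-k_a}$.
This array has row and column sums at most $C$. The Efron--Stein inequality therefore bounds the variance of $Z_0$ by $\sum_s(\frac1n\sum_te_{s,t})^2\le C/n$. Comparing $y_t$ with $\bar y_t$ in the same way bounds the bias by $C\rho^n$. Thus $\E\|\tilde Z_b-\bar f\|\le C/\sqrt n$.

To control the initial states, let
\[
V_b=\sum_{a\le d}\sum_{k\ge0}\rho^{-k/2}\big|(A^kx_{t_b})_{l_a}\big|.
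\]
Then $V_0=0$ and $V_{b+1}\le\rho^nV_b+U_b$, where $U_b\ge0$ depends only on the noise in block $b$ and $\E U_b\le C$. Put $\vartheta=\rho^{-n/4}$ and call $b$ bad if $V_b>\vartheta$. We have $1+V_{b+1}\le(1+V_b/\vartheta)(1+U_b)$. The first factor is always at most $1+V_b$, and it is at most $(2/\vartheta)(1+V_b)$ if $b$ is bad. Multiplying over $b$ gives
\[
(\vartheta/2)^{\#\mathrm{bad}}\le\prod_{b}(1+U_b).
\]
For $n\ge C$, Markov's inequality shows that at most $J/10$ blocks are bad, except with probability $e^{-J}$.

In any other block, $\|y_t-\tilde y_t\|_1\le\rho^{n/2}V_b\le\rho^{n/4}$ at the times used. Hence
\[
\|Z_b-\bar f\|\le\|\tilde Z_b-\bar f\|+\rho^{n/4}\,\frac{1+L}{n}\sum_tg(\tilde y_t).
\]
The right-hand sides are i.i.d.\ with mean at most $C/\sqrt n$. Take $n=\lceil C\eta^{-2}\rceil$, so that each exceeds $\eta/3$ with probability at most $1/10$, and take $J=\lceil C\log(1/\delta)\rceil$. By Hoeffding's inequality, with probability at least $1-\delta$, more than half of the $Z_b$ lie within $\eta/3$ of $\bar f$. Return any $Z_b$ that lies within $2\eta/3$ of more than half of the block averages.
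\end{proof}

\begin{lemma}[Removal of Spurious Zeros]\label{lem:detune}
Under the assumptions of Theorem~\ref{thm:linear}, there is a set $\mathcal B$ of at most $N^C$ vectors, depending only on $N,K,\rho,R$, such that
\[
\max_{\beta\in\mathcal B}|\Psi_\beta(u)|\ge c\qquad\text{for all }|u|\le R.
\]
Each $\beta\in\mathcal B$ has entries in $[0,1]$ and is supported on at most $C$ sites, of lag at most $C$.
\end{lemma}

\begin{proof}
For $\alpha=(k,l)$, write $M_\alpha=M_l$ and $a_\alpha=(A^k)_{jl}$. Expanding in the noise variables gives
\begin{align}
\Psi_\beta(u)=\prod_\alpha M_\alpha(ua_\alpha+\ii b_\alpha),\qquad
b_{(k,l)}=\beta_{(k,l)}+\sum_{k'<k}\sum_{l'}\beta_{(k',l')}(A^{k-k'})_{l'l}. \label{eq:product}
\end{align}
With $K'=K/\sqrt{1-\rho^2}$, we have $\|a\|_2\le K'$ and $\|b\|_2\le K'\|\beta\|_1$. Since $M_\alpha(0)=1$ and $M_\alpha'(0)=0$, the Schwarz lemma gives $|M_\alpha(z)-1|\le3|z|^2$ for $|z|\le1$. In particular,
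\begin{align}
|M_\alpha(z)|\ge e^{-6|z|^2}\qquad\text{for }|z|\le\tfrac13. \label{eq:small}
\end{align}

The set $S=\{\alpha:R|a_\alpha|>1/6\}$ has at most $s_0=\lceil36R^2K'^2\rceil$ elements. By stability, their lags are at most a constant $k_0$. Put $h=1/(6K's_0)$. If $\beta$ is supported on $S$ with entries in $[0,h]$, then $\|b\|_2\le1/6$. By \eqref{eq:small}, the factors outside $S$ then have a product of modulus at least $c$.

All arguments in \eqref{eq:product} have modulus at most $r=RK+1$. By Lemma~\ref{lem:minmod}, each $M_\alpha$ has at most $n_0=\lceil24r^2\rceil$ zeros in $|z|<2r$. Choose the entries $\beta_\alpha$, $\alpha\in S$, in order of increasing lag. Among the $n_0+1$ values $0,h/n_0,\dots,h$, one places $ua_\alpha+\ii b_\alpha$ at distance at least $h/(2n_0)$ from all these zeros. The corresponding factor has modulus at least $c$ by Lemma~\ref{lem:minmod}. Later choices do not change it, because of the triangular form of $b$ in \eqref{eq:product}. There are at most $s_0$ such factors, so $|\Psi_\beta(u)|\ge c$.

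It remains to let $\mathcal B$ consist of all vectors with entries in this grid that are supported on at most $s_0$ sites of lag at most $k_0$.
\end{proof}

\begin{lemma}[Sparse Regression with a Diffuse Residual]\label{lem:sparse}
Let $\|A\|_2\le\rho$. Set $\beta_k=0$ for $k\ge\ell$, and define $\gamma_{-1}=e_i$ and $\gamma_k=A^\top\gamma_{k-1}-\beta_k$. Then
\begin{align}
\res(\beta)=\xi_{1,i}+\sum_{k\ge0}\gamma_k^\top\xi_{-k},\qquad \gamma_{0,j}=A_{ij}-\beta_{0,j}. \label{eq:residual}
\end{align}
If $\rho^\ell\le\tau\le1$, there is $\beta$ with at most $\tau^{-2}$ nonzero entries and $\|\beta\|_2\le1$ for which $\gamma=(\gamma_k)_{k\ge0}$ satisfies $\|\gamma\|_\infty\le\tau$ and $\|\gamma\|_2^2\le1/(1-\rho)$.
\end{lemma}

\begin{proof}
Eq.~\eqref{eq:residual} follows by iterating the dynamics. Successively, let $\beta_k$ consist of the entries of $A^\top\gamma_{k-1}$ whose modulus exceeds $\tau$. Then $\|\gamma_k\|_\infty\le\tau$ and
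$\|\gamma_k\|_2^2+\|\beta_k\|_2^2\le\rho^2\|\gamma_{k-1}\|_2^2$.
It follows that $\|\gamma_k\|_2\le\rho^{k+1}$ and that $\beta_k=0$ for $k\ge\ell$. Telescoping gives $\|\beta\|_2\le1$. Each nonzero entry exceeds $\tau$ in modulus, so there are at most $\tau^{-2}$ of them.
\end{proof}

The last lemma is the core of the nonlinear result. It says that if multiplication by $e^{\ii vg}$ preserves Gaussian Fourier decay for many values of $v$, then $g$ is close to a polynomial of low degree.

\begin{lemma}[Rigidity of Gaussian Fourier Decay]\label{lem:rigid}
Fix $v_0,c_0\in(0,1]$. Let $g:\R\to\R$ be $L$-Lipschitz, with $L\le2K$ and $g(0)=0$. Suppose that for each $v\in\{v_0,v_0/2,\dots\}$ with $v\ge\eta$ there is an entire function $G_v$, integrable on $\R$, such that $|G_v(z)|\le e^{(\im z)^2}$, $|G_v(0)|\ge c_0$, and
\begin{align}
\Big|\int e^{\ii\omega x+\ii vg(x)}G_v(x)\,dx\Big|\le e^{-\omega^2/4}+3\eta\qquad\text{for }|\omega|\le1/\eta. \label{eq:decay}
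\end{align}
There are constants $C_0,C$, depending only on $K,v_0,c_0$, such that for every integer $n\ge1$ and every $1\le r\le2^n$ with $\eta\le e^{-C_0nr^2}$,
\[
E_n(g,r)\le Cnr^22^{-n}+\frac{CL^3}{n^2r}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an entire approximation.} Let $J_v=e^{\ii vg}G_v$ on $\R$, with Fourier transform $\hat J_v$. Let $\hat H_v(\omega)$ be the point nearest to $\hat J_v(\omega)$ in the closed disc of radius $e^{-\omega^2/4}$ about zero, and put
\[
H_v(z)=\frac1{2\pi}\int e^{-\ii\omega z}\hat H_v(\omega)\,d\omega.
\]
Then $H_v$ is entire and $|H_v(z)|\le e^{(\im z)^2}$. By Cauchy's estimates, $G_v$ and $H_v$ are $C$-Lipschitz on $\R$, and hence so is $J_v-H_v$. The Fourier transform of $J_v-H_v$ is at most $3\eta$ on $[-1/\eta,1/\eta]$.

Convolve $J_v-H_v$ with a probability density that has first absolute moment $C\sqrt\eta$ and Fourier transform supported in $|\omega|\le\eta^{-1/2}$. The convolution is at most $C\sqrt\eta$, and it differs from $J_v-H_v$ by at most $C\sqrt\eta$. Therefore
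\begin{align}
\sup_{\R}|J_v-H_v|\le C\sqrt\eta. \label{eq:JH}
\end{align}

\emph{Step 2: an identity free of $g$.} Since $J_{2v}G_v^2=J_v^2G_{2v}$, the entire function
\[
Q_v=H_{2v}G_v^2-H_v^2G_{2v}
\]
has modulus at most $C\sqrt\eta$ on $\R$. It has modulus at most $2e^{192r^2}$ for $|\im z|\le8r$. The three-lines theorem gives
\begin{align}
|Q_v(z)|\le C\eta^{1/4}e^{96r^2}\qquad\text{for }|\im z|\le4r. \label{eq:Q}
\end{align}

\emph{Step 3: a bounded quotient.} Let $\theta=2^{-C_1n}$ and $\sigma=4r\theta$. By Lemma~\ref{lem:minmod}, $|G_v|\ge e^{-\Lambda}$ on $|z|\le4r$ outside at most $Cr^2$ open discs of radius $\sigma$, where $\Lambda=Cr^2\log(1/\theta)\ge16r^2$. Put $k=\lceil\log_2(2\Lambda)\rceil$ and $v_l=2^{-l}v_0$ for $0\le l\le k$. Remove the discs for all these values. Their number is at most $\nu=Cr^2(k+1)$. Since $r\le2^n$, we can fix $C_1$ so large that
\[
\nu\sqrt\sigma\le2^{-n}/10.
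\]
Now $\Lambda$ and $1/v_k$ are both of order $nr^2$. Choose $C_0$ so large that $v_k\ge\eta$, that the bound in \eqref{eq:Q} is at most $e^{-3\Lambda}$, and that the bound in \eqref{eq:JH} is at most $2^{-n}e^{-\Lambda}$.

On the remaining part of $|z|\le4r$, the quotients $F_l=H_{v_l}/G_{v_l}$ satisfy
\[
|F_0|\le e^{2\Lambda},\qquad |F_{l-1}-F_l^2|=\frac{|Q_{v_l}|}{|G_{v_l}^2G_{v_{l-1}}|}\le1.
\]
The numbers $a_l=\frac12\max(1,|F_l|)$ thus obey $a_l^2\le a_{l-1}$. Since $2^k\ge2\Lambda$, we conclude that $|F_k|\le2e$ there.

\emph{Step 4: removing the poles.} Choose $r'\in(3r,4r)$ such that the circle $|z|=r'$ misses the closures of the removed discs, and define
\[
F(x)=\frac1{2\pi\ii}\oint_{|z|=r'}\frac{F_k(z)}{z-x}\,dz.
\]
Let $x\in[-r,r]$ be at distance at least $2\sqrt\sigma$ from all the centers. Apply Cauchy's formula on the disc of radius $r'$ with the small discs removed. The inner boundary has length at most $2\pi\sigma\nu$ and distance at least $\sqrt\sigma$ from $x$. Hence $|F_k(x)-F(x)|\le2e\nu\sqrt\sigma$. By \eqref{eq:JH}, also $|F_k(x)-e^{\ii v_kg(x)}|\le2^{-n}$.

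The excluded points of $[-r,r]$ have measure at most $4\nu\sqrt\sigma$, and both $F$ and $e^{\ii v_kg}$ are $C$-Lipschitz on $[-r,r]$. So $|F-e^{\ii v_kg}|\le C2^{-n}$ on the whole interval. The Taylor coefficient of $F$ of order $p$ is at most $2e(3r)^{-p}$. Truncating the series and taking imaginary parts gives $E_n(\sin(v_kg),r)\le C2^{-n}$. Finally, $|\sin(v_kg)-v_kg|\le(v_kLr)^3$ on $[-r,r]$, and dividing by $v_k$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

\begin{proof}
Take $\mathcal B$ from Lemma~\ref{lem:detune}. The coordinates of $x_t$ and $\bar x_t$, as well as $m$, are sub-Gaussian with variance proxy $K^2/(1-\rho^2)$. Hence $\Phi_\beta$, $\Theta_\beta$, $\Psi_\beta$ and their derivatives are bounded by a constant $C_1\ge1$ on $|u|\le R+2$.

Apply Lemma~\ref{lem:local} with $q=q'=4$ and $g(y)=Ce^{C\|y\|_1}$, in the space $L^2$ of the circle $|u|=R+2$. The block averages are entire in $u$. By Cauchy's formula and a union bound, $C\eta^{-2}\log(N/\delta)$ observations give, with probability at least $1-\delta$,
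\begin{align}
|\hat\Phi_\beta-\Phi_\beta|\le\eta,\quad|\hat\Theta_\beta-\Theta_\beta|\le\eta\qquad\text{on }|u|\le R+1,\text{ for all }i,j,\beta. \label{eq:uniform}
\end{align}

By Lemma~\ref{lem:detune} and the derivative bound, there are constants $r_0,c_1\in(0,\frac12]$ with the following property. For every closed disc of radius at most $2r_0$ centered in $|u|\le R$, some $\beta\in\mathcal B$ has $|\Psi_\beta|\ge c_1$ on the whole disc. Call such a $\beta$ \emph{good} for the disc.

Let $\mathcal D$ consist of the discs with centers in a finite $r_0/2$-net of $|u|\le R$ and radii in an equally spaced grid of $[r_0,2r_0]$. Take more radii than the number of zeros allowed by Lemma~\ref{lem:minmod} with $r=R+1$. If $M_j$ has a zero of modulus at most $R$, the pigeonhole principle and that lemma give a disc $D_*\in\mathcal D$ that contains the zero and has $|M_j|\ge c_2$ on its boundary. Set
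\[
\tau_1=c_1c_2/3,\qquad\tau_2=c_1\tau_1/(3C_1),
\]
and assume $\eta\le\tau_2$. A good $\beta$ for $D_*$ shows that $D_*$ is kept in step 2.

Let $D$ be any kept disc. By \eqref{eq:factor} and \eqref{eq:uniform}, $|M_j|\ge\tau_1/C_1$ on $\partial D$. A good $\beta$ therefore has $|\Phi_\beta|\ge3\tau_2$ on $\partial D$, and competes in step 3. For every competitor, Rouch\'e's theorem shows that $\hat\Phi_\beta$ has as many zeros in $D$ as $M_j\Psi_\beta$. It follows that $n(D)$ is exactly the number of zeros of $M_j$ in $D$, and that $\Psi_\beta$ is zero-free in $D$ for every minimizer.

In particular $n(D_*)\ge1$, so step 4 finds a disc, and \eqref{eq:contour} holds for it. Both $|\Phi_\beta|$ and $|\hat\Phi_\beta|$ are at least $\tau_2$ on its boundary, so the plug-in error is at most $C\eta$. Taking $\eta=c\epsilon$ proves the upper bound.

For the converse, let the noise be the sum of a standard Gaussian and an independent uniform sign, divided by $\sqrt2$. Its moment generating function $e^{u^2/4}\cosh(u/\sqrt2)$ satisfies \eqref{eq:subg} and vanishes at $\ii\pi/\sqrt2$. Shifting this law by $h$ costs at most $h^2$ in Kullback--Leibler divergence. The matrices $3\epsilon\,e_ie_1^\top$, $2\le i\le N$, are $(1,\rho)$-stable and $3\epsilon$-separated. The law of each trajectory has divergence at most $9T\epsilon^2$ from the law for $A=0$. Fano's inequality gives $T\ge c\,\epsilon^{-2}\log N$.
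\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}

\begin{proof}
Here the constants are absolute. Let $\kappa_l$ be the fourth cumulant of $\mu_l$, so that $\kappa\le|\kappa_l|\le2$. Fix a row $i$. By \eqref{eq:residual} and additivity of cumulants,
\[
\mathcal K(\beta):=|\cum_4(\res(\beta))|=|\kappa_i|+\sum_{k\ge0}\sum_l|\kappa_l|\,\gamma_{k,l}^4.
\]
Since $\gamma$ is affine in $\beta$, this function is convex. Put $\tau^2=\kappa(1-\rho)\epsilon^4/4$ and $\ell=\lceil\log(1/\tau)/(1-\rho)\rceil$. The vector from Lemma~\ref{lem:sparse} lies in the ball $\|\beta\|_1\le1/\tau$ and has $\mathcal K\le|\kappa_i|+\kappa\epsilon^4/2$. So any $\beta$ that is within $\kappa\epsilon^4/2$ of the minimum on this ball satisfies
\[
\sum_j|A_{ij}-\beta_{0,j}|^4\le\epsilon^4.
\]

Up to the known sign, $\mathcal K$ is a quartic form in $(1,-\beta)$. Its coefficients are joint cumulants of four coordinates of $\bar x$, and are bounded by $\Gamma=C(1-\rho)^{-2}$. Apply Lemma~\ref{lem:local} to second and fourth moments, with $q=8$, $q'=8/3$ and $g(y)=C(1+\|y\|_1^3)$. For these scalar quantities the ordinary median of the block averages can be used. With probability at least $1-\delta$, all coefficients for all rows are estimated within $\eta$ from $\mathrm{poly}(\ell,\Gamma,1/\eta)\log(N/\delta)$ observations. On the ball, the estimated gradient then has error at most $C\eta\tau^{-3}$ in each coordinate.

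Run the Frank--Wolfe iteration \cite{jaggi} $\beta\leftarrow(1-\eta)\beta+\eta s$ from $\beta=0$, where $s$ is a vertex of the ball minimizing the inner product with the estimated gradient. The second derivative of $\mathcal K$ in the direction $s-\beta$ is at most $C\Gamma\tau^{-4}$. By convexity, the optimality gaps obey
\[
\mathrm{gap}_{n+1}\le(1-\eta)\,\mathrm{gap}_n+C\Gamma\tau^{-4}\eta^2,\qquad\mathrm{gap}_0\le\Gamma.
\]
With $\eta=c\kappa\epsilon^4\tau^4/\Gamma$, the gap is at most $\kappa\epsilon^4/2$ after $\lceil\eta^{-1}\log(1/\eta)\rceil$ steps. The $n$th iterate has at most $n$ nonzero entries, so its gradient uses at most $CN\ell(n+1)^3$ coefficients. Computing only these, at cost $\mathcal{O}(T)$ each, gives the stated running time over the $N$ rows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:partial}}

\begin{proof}
Let $r_*$ be the smallest modulus of a zero of the common function $M$. By \eqref{eq:small}, $\frac13\le r_*\le R$. In \eqref{eq:product} we now have $|a_\alpha|\le\rho$. Hence $\Psi_0$ has no zeros in $|u|<r_*/\rho$, and in particular none in $|u|<r_*+(1-\rho)/3$.

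Apply Lemma~\ref{lem:minmod} to $\Phi_0$. A sufficiently fine fixed grid of radii in $(0,R+1]$ contains a radius $r_1\in(r_*,r_*+(1-\rho)/3)$ such that $|\Phi_0|\ge3\tau$ on $|u|=r_1$, where $\tau>0$ is a constant. Estimate $\Phi_0$ and $\Theta_0$ for the observed pairs as in \eqref{eq:uniform}, with $\eta\le\tau$.

Select the smallest grid radius whose circle has $|\hat\Phi_0|\ge2\tau$ and encloses a zero of $\hat\Phi_0$. By Rouch\'e's theorem, this radius exists and lies in $(r_*,r_1]$, and $\hat\Phi_0$ and $M$ have the same number of zeros inside. Thus \eqref{eq:contour} applies with plug-in error at most $C\eta$. Take $\eta=c\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonlinear}}

\begin{proof}
Fix $(i,j)$, and put $Z_t=\zeta_{2t-1,j}$, $m_t=X_t-Z_t$ and $w_t=Y_t-f_{ij}(X_t)$. Condition on $x_0$, on $d$, and on all Gaussian variables other than the $Z_t$. Then $m_t$ and $w_t$ are functions of $Z_1,\dots,Z_{t-1}$. This includes the case $i=j$, because the $Z_t$ occur only at odd times.

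Replace each summand of $\hat\chi_f$ by its conditional expectation given $Z_1,\dots,Z_{t-1}$. With $g=f_{ij}-f$, we obtain
\[
\chi_f(\omega,v)=\int e^{\ii\omega x+\ii vg(x)}G_v(x)\,dx,\qquad
G_v(z)=\frac1{T'\sqrt{2\pi}}\sum_{t=1}^{T'}e^{\ii vw_t-m_t^2/4-(z-m_t/2)^2}.
\]
For every realization, $|G_v(z)|\le e^{(\im z)^2}$ and $|\chi_{f_{ij}}(\omega,v)|\le e^{-\omega^2/4}$.

The difference $\hat\chi_f-\chi_f$ is an average of bounded martingale differences. Both terms are $1$-Lipschitz in $\omega$, and in $f$ for the norm $\sup_xe^{-x^2/2}|f(x)|$. At scale $c\eta$, the logarithm of the covering number of the candidates is at most $C\log(1/\eta)$ in (a) and (b). It is at most $C\eta^{-2}$ in (c), by piecewise linear approximation. Azuma's inequality and a union bound give $|\hat\chi_f-\chi_f|\le\eta$ for all observed pairs, candidates and tested $(\omega,v)$, with probability at least $1-\delta/2$, provided that
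\begin{align}
T\ge C\eta^{-2}\log(1/\eta)\log(n_o/\delta)\ \text{ in (a), (b)},\qquad T\ge C\eta^{-4}\log(n_o/\delta)\ \text{ in (c)}. \label{eq:Teta}
\end{align}
With probability at least $1-\delta/2$, the average of $|Z_t|$ is also at most $2$ for every observed $j$.

We work on these events. The true coupling passes \eqref{eq:test}, and every candidate that passes satisfies \eqref{eq:decay}. If $i$ and $j$ are $R$-bounded, the averages of $|m_t|$ and $|w_t|$ are at most $C$. Hence $G_0(0)\ge c$ and $|G_v(0)-G_0(0)|\le Cv$. So Lemma~\ref{lem:rigid} applies to $g=f_{ij}-\hat f_{ij}$, with a constant $c_0$ and a constant power of two $v_0$.

We also need the following bound. If $\psi$ is $L$-Lipschitz, $E=E_n(\psi,r)$ and $|x|,|h|\le r/4$, then
\begin{align}
|\psi(x+h)-2\psi(x)+\psi(x-h)|\le4E+C\,\frac nr\,|h|\,(L|h|+E). \label{eq:second}
\end{align}
Indeed, let $p$ be a best approximating polynomial. Then $p(\cdot+h)-p$ is bounded by $L|h|+2E$ on $[-3r/4,3r/4]$. Bernstein's inequality bounds its derivative on $[-r/2,r/2]$ by $Cn/r$ times this quantity, which gives \eqref{eq:second}.

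\medskip
\emph{Part (a).} Here $g=\lambda\phi$, where $\lambda=A_{ij}-\hat A_{ij}$ and $|\lambda|\le2K$. Some second difference of $\phi$ is nonzero. By \eqref{eq:second}, there is a constant $C_2$ such that $E_n(\phi,C_2n)\ge c$ for all $n\ge1$. For $n$ above a constant and $\eta\le e^{-Cn^3}$, Lemma~\ref{lem:rigid} gives
\[
c|\lambda|\le Cn^32^{-n}+C|\lambda|^3/n^3.
\]
For large $n$ the last term is absorbed on the left. Taking $n=\lceil C\log(1/\epsilon)\rceil$ gives $|\lambda|\le\epsilon$, and \eqref{eq:Teta} gives the stated $\mathcal T$.

\medskip
\emph{Part (b).} The poles of $\tanh(6x)$ nearest to $[-1,1]$ are $\pm\ii\pi/12$. The sum of their principal parts has odd Chebyshev coefficients of modulus $c\varsigma^{-k}$, where $\varsigma=\pi/12+\sqrt{1+\pi^2/144}<4/3$. The remainder is analytic in a larger Bernstein ellipse, so its coefficients decay faster. Every coefficient of order $k>n$ has modulus at most $2E_n(\tanh,6)$. Hence $E_n(\tanh,6)\ge c(3/4)^n$. For $3\le n\le c\log(1/\eta)$, Lemma~\ref{lem:rigid} yields
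\[
c|\lambda|(3/4)^n\le Cn2^{-n}+C|\lambda|^3.
\]
Take $\eta=\epsilon^{C_3}$ with $C_3$ large. By (a), $|\lambda|$ is then below any prescribed constant. If $|\lambda|>\epsilon$, the choice $n=\lceil2\log_2(1/|\lambda|)\rceil$ is allowed. It gives $c|\lambda|^{1.84}\le C\lambda^2\log(1/|\lambda|)$, which is false for small $|\lambda|$. So $|\lambda|\le\epsilon$.

For $\phi(x)=\max(x,0)$, let $D(x)=(e^{\ii v_0\lambda x}-1)G_{v_0}(x)$. Then $D(0)=0$ and $|D'(0)|\ge c|\lambda|$. The formula for $G_{v_0}$ shows that $|D''(0)|+\int_0^\infty|D'''|\le C|\lambda|$. Three integrations by parts give, for $\omega>0$,
\[
|\chi_{\hat f_{ij}}(\omega,v_0)-\chi_{f_{ij}}(\omega,v_0)|=\Big|\int_0^\infty e^{\ii\omega x}D(x)\,dx\Big|\ge|\lambda|\Big(\frac c{\omega^2}-\frac C{\omega^3}\Big).
\]
At $\omega=2\sqrt{\log(1/\eta)}$, the left side is at most $5\eta$. Hence $|\lambda|\le C\eta\log(1/\eta)$ for small $\eta$, and we take $\eta=c\epsilon/\log(1/\epsilon)$ in \eqref{eq:Teta}.

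\medskip
\emph{Part (c).} Take $r=C_2n/\epsilon$ with $C_2$ large, then $n=\lceil C\log(1/\epsilon)\rceil$, and finally $\eta=e^{-C_0nr^2}$. By Lemma~\ref{lem:rigid} and \eqref{eq:second}, all second differences of $g$ within $[-R,R]$ are at most $\epsilon$. Subtract from $g$ its chord over this interval, and let $x$ maximize the modulus of the result. The second difference centered at $x$ and reaching the nearer endpoint has modulus at least this maximum. Thus $g$ is within $\epsilon$ of its chord.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

\begin{proof}
After rescaling the state, and $\phi$ with it, we may assume that $\mu$ has variance one.

\medskip
\emph{Part (a).} We use Cram\'er's theorem \cite{cramer}: if a sum of two independent random variables is Gaussian, then each is Gaussian, possibly degenerate. Let $\hat\mu$ be the characteristic function of $\mu$. For a row $i$, define
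\[
\Delta(\beta)=\min_{0\le s\le1/(1-\rho)}\big\|\E e^{\ii\omega\res(\beta)}-\hat\mu(\omega)e^{-s\omega^2/2}\big\|_{L^2[-1,1]}.
\]
We claim that there is $\eta=\eta(\mu,\rho,\epsilon)>0$ such that $\|\beta\|_\infty\le1$ and $\Delta(\beta)\le3\eta$ imply $\max_j|A_{ij}-\beta_{0,j}|\le\epsilon$.

Suppose not. By \eqref{eq:residual}, there are sums $\xi+a_n\xi'+W_n$ of independent variables, with $\xi,\xi'\sim\mu$ and $\epsilon\le|a_n|\le2$, whose characteristic functions converge in $L^2[-1,1]$ to $\hat\mu(\omega)e^{-s\omega^2/2}$ for some $s$. These sums are tight, by the inequality $P(|X|>2/u)\le u^{-1}\int_{-u}^u(1-\E e^{\ii\omega X})\,d\omega$. So the $W_n$ are tight, and along a subsequence $a_n\to a\ne0$ and $W_n\to W$ in law. Cancelling $\hat\mu$ near zero shows that $a\xi'+W$ has characteristic function $e^{-s\omega^2/2}$ there. It therefore has Gaussian moments and is Gaussian. This contradicts Cram\'er's theorem, and proves the claim.

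Since $\log\hat\mu(t)=-t^2/2+o(t^2)$, the vector of Lemma~\ref{lem:sparse} has $\Delta\le\eta/2$ when $\tau$ is a small enough constant. Rounding its nonzero entries to a fine fixed grid of $[-1,1]$ keeps $\Delta\le\eta$. There are at most $N^C$ grid vectors with this sparsity and these lags. Lemma~\ref{lem:local}, with $q=2$ and $g$ constant, estimates all the corresponding characteristic functions within $\eta$, for all rows, from $C\log N$ observations. A minimizer of the estimated $\Delta$ has $\Delta\le3\eta$, and we return its component $\beta_0$.

\medskip
\emph{Part (b).} The map from $(\xi_1,\dots,\xi_T)$ to $(x_1,\dots,x_T)$ is odd and $(1-\rho)^{-1}$-Lipschitz in the Euclidean norm. Hence $\E x_{t,j}=0$, and the Gaussian Poincar\'e inequality gives $\E|x_{t,j}|\le(1-\rho)^{-1}$. By Gaussian concentration, all nodes are $2/(1-\rho)$-bounded, except with probability $Ne^{-T/2}$. Apply Theorem~\ref{thm:nonlinear}(a).

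\medskip
\emph{Part (c).} Take disjoint sets $I_1,I_2\subset\{3,\dots,N\}$ of size $n=\lfloor(N-2)/2\rfloor$. Let $u$ and $v$ be supported on $I_1$ and $I_2$ respectively, with independent uniform entries $\pm n^{-1/2}$. For a small constant $b\le\rho/2$, consider
\[
A^{(0)}=b\,(e_1u^\top+vu^\top+e_2v^\top),\qquad A^{(1)}=b\,e_1u^\top+a\,e_2e_1^\top+b'e_2v^\top,
\]
where $a=b^3/(1+b^2)$ and $b'^2=b^2+b^4/(1+b^2)$. Both matrices have norm at most $2b\le\rho$, and their $(2,1)$ entries differ by $a$.

Given $(u,v)$, under either matrix the vectors $z_t=(x_{t,1},x_{t+1,2},x_{t-1,I_1},x_{t,I_2})$ are independent, and they are identically distributed for $t\ge2$. The trajectory is a function of $z_1,\dots,z_{T+1}$ and of independent noise. The law of $z_1$ is within $Cb$ in total variation of its law for $A=0$. For $t\ge2$, the first two coordinates of $z_t$ have the same covariance under both matrices, namely
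\[
\begin{pmatrix}1+b^2&b^3\\ b^3&1+b^2+b^4\end{pmatrix}.
\]

After whitening these two coordinates, $z_t\sim\mathcal N(0,I+USU^\top)$, where $U=[e_1,e_2,u,v]$. The $4\times4$ matrix $S$ depends only on $b$ and the hypothesis. Its upper left $2\times2$ block is zero, and $\|S\|_2\le\frac12$ for small $b$. Let $\mathcal L_{u,v}$ be the density of this law relative to $\mathcal N(0,I)$. For an independent copy $(u',v')$, put $p=u^\top u'$, $p'=v^\top v'$ and $D=\mathrm{diag}(1,1,p,p')$. A Gaussian integral gives
\[
\E_{\mathcal N(0,I)}[\mathcal L_{u,v}\mathcal L_{u',v'}]=\det(I_4-SDSD)^{-1/2}\le e^{C(|p|+|p'|)}.
\]
The inequality holds because the determinant is a polynomial in $(p,p')$ that is at least $(3/4)^4$ on $[-1,1]^2$ and equals one at the origin, where $DSD=0$.

Under either hypothesis, the mixture law of $(z_2,\dots,z_{T+1})$ therefore has $\chi^2$ divergence at most $\E e^{CT(|p|+|p'|)}-1$ from the standard Gaussian law. Since $\sqrt n\,p$ and $\sqrt n\,p'$ are sub-Gaussian with variance proxy one, this tends to zero with $T/\sqrt n$. For small $b$ and $T\le c\sqrt N$, the two mixture laws of the trajectory are at total variation distance less than $1/3$. No estimator can then have error below $a/2$ with probability $2/3$ under both.
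\end{proof}

\section{Conclusion}

We have shown that dense dynamic matrices can be learned element-wise from logarithmically many observations without symmetry. In linear systems, non-Gaussian noise suffices, and it gives the optimal rate under sub-Gaussian tails. Under Gaussian noise, nonlinearity suffices, and stability can be replaced by an observable bound on amplitudes. Several questions remain. We have not treated nonlinear systems whose noise has no Gaussian component. We do not know the best dependence on $\epsilon$ for a general activation. It would also be valuable to find one estimator that combines the rate of Theorem~\ref{thm:linear} with the polynomial constants of Theorem~\ref{thm:poly}.

\end{document}
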